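# The Exact Rate for Approximating Common Fixed Points of Nonexpansive Semigroups from Finitely Many Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a one-parameter nonexpansive semigroup on a Hilbert space, in continuous or discrete time, have a common fixed point within distance $R$ of a given point. We show that $k$ successive orbit segments of total length $L\ge1$ suffice to compute a point whose displacement in unit time is $O(RL^{-1+2^{-k}})$. In an infinite-dimensional separable Hilbert space this is optimal up to an absolute constant, for all $k$ and $L$. The lower bound holds even for randomized methods that follow finitely many orbits in parallel in each of $k$ rounds. Thus $\log_2\log_2L+O(1)$ orbits are necessary and sufficient for the optimal order $R/L$. In contrast, averaging with deterministic convex weights fixed in advance cannot improve on the order $R/\sqrt L$ for any fixed $k$. We also obtain a strongly convergent viscosity method for common solution problems.

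*Keywords:* Nonexpansive semigroup; Ergodic mean; Restart; Rate of asymptotic regularity; Lower complexity bound

*2020 Mathematics Subject Classification:* 47H09; 47H20; 47J25; 65Y20

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The time set $\mathbb T$ is either $[0,\infty)$ or $\mathbb N_0=\{0,1,2,\dots\}$. A family $\Im=\{T(t):t\in\mathbb T\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(1) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(2) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$;

(3) every orbit $t\mapsto T(t)x$ is continuous.

In discrete time, $\Im$ consists of the powers of one nonexpansive mapping. We write $F(\Im)$ for the set of common fixed points, and put

$$r_w(x)=\sup\{\|T(h)x-x\|:h\in\mathbb T,\ h\le w\}.$$

The *residual* $r_1(x)$ vanishes exactly on $F(\Im)$. The letter $R$ denotes a positive upper bound for the distance from the initial point to $F(\Im)$.

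Since the nonlinear ergodic theorems of Baillon [2] and of Brézis and Browder [3], the usual way of making the residual small has been to form the mean

$$\frac1t\int_0^tT(u)x\,du \tag{1.1}$$

or its discrete analogue. Shimizu and Takahashi [4] showed that its residual tends to zero uniformly on bounded invariant sets. Wen and Hu [1] used this fact in a viscosity method for a semigroup combined with variational inequalities and an equilibrium problem. Each step of their method follows an orbit, averages it, and starts a new orbit. They prove strong convergence, without a rate.

Rates are known at two extremes. The mean of one orbit of length $L$ has residual $O(R/\sqrt L)$; see [3, 5]. In discrete time, Halpern's iteration has residual $O(R/L)$ after $L$ evaluations [6, 7], and this order is optimal for deterministic methods [8]. However, it leaves the current orbit after every evaluation, as does its episodic variant in [9]. Restarting at averages is known to help under a sharpness condition [10]. Extrapolation from an orbit is known to help for nearly affine iterations [11].

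We determine what is possible between these extremes, with no assumption on the semigroup beyond the existence of a common fixed point.

**Definition 1.1.** Let $k\ge1$ be an integer and $L\ge1$. A *$(k,L)$-method* is given an initial point and the number $R$, and works in $k$ rounds. In round $j$ it chooses a time $t_j\in\mathbb T$ and $W$ points, and receives their orbits on $[0,t_j]\cap\mathbb T$. It must satisfy $t_1+\dots+t_k\le L$. At the end it returns a point $\hat x$. All choices are Borel functions of the earlier information and of an independent random seed. The *width* $W$ is any finite number fixed in advance.

Our results are the following.

(i) A deterministic $(k,L)$-method of width one attains $r_1(\hat x)=O(RL^{-1+2^{-k}})$ (Theorem 3.1). It restarts at the mean of a short window, placed where the variance of the orbit decreases most slowly.

(ii) If $C=H$ is infinite-dimensional and separable, no $(k,L)$-method improves this worst-case bound by more than an absolute factor. In discrete time this remains true for firmly nonexpansive mappings, that is, for runs of the proximal point algorithm (Theorem 3.2).

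(iii) In the same space, every scheme that combines $k$ orbits with deterministic convex weights fixed in advance has worst-case residual at least $8^{-k}R/\sqrt{L+1}$ (Theorem 3.3).

Thus, for $R=1$, the total length needed to reach residual $\varepsilon$ with one, two, three, … orbits has order $\varepsilon^{-2},\varepsilon^{-4/3},\varepsilon^{-8/7},\dots$. This hierarchy is a nonlinear effect, since for affine semigroups (1.1) already has residual $O(R/t)$.

Several ingredients come from earlier work. Lemma 2.1(a) is a form of Zarantonello's inequality [12]. Selecting an interval on which a monotone quantity is nearly constant is familiar in quantitative ergodic theory; see [13]. Doubly exponential schedules like ours occur for batched bandits [14]. Hiding a chain of random directions is a standard device for lower bounds [15, 16]. To our knowledge, the rate in (i) for $k\ge2$ and the examples establishing the dependence on $k$ in (ii) and (iii) are new.

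## 2 Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $\pi_a$ for the projection onto the ball of radius $a$ centred at $0$. We use the following standard facts [17].

- The mapping $I-P_D$ is firmly nonexpansive and is the gradient of $\frac12\operatorname{dist}(\cdot,D)^2$.
- If $A:H\to H$ is monotone and continuous, then $(I+A)^{-1}$ is everywhere defined and firmly nonexpansive.
- If $S:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$ (demiclosedness).

Fix $x\in C$ and a positive $w\in\mathbb T$. Let $\mathbb E_u$ denote the average over $u$ uniformly distributed in $[0,w)\cap\mathbb T$. The mean and variance of the window beginning at $s$ are

$$m(s)=\mathbb E_uT(s+u)x,\qquad V(s)=\mathbb E_u\|T(s+u)x-m(s)\|^2. \tag{2.1}$$

**Lemma 2.1.** *For $s,h\in\mathbb T$ the following hold.*

*(a) $\|T(h)m(s)-m(s+h)\|^2\le V(s)-V(s+h)$. In particular, $V$ is nonincreasing.*

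*(b) If $h\le w$, then $\|m(s+h)-m(s)\|\le(h/w)\,r_w(x)$.*

*(c) $V(0)\le\frac12r_w(x)^2$.*

*Proof.* For (a), nonexpansiveness gives

$$V(s+h)+\|T(h)m(s)-m(s+h)\|^2=\mathbb E_u\|T(h)T(s+u)x-T(h)m(s)\|^2\le V(s).$$

For (b), the second window is obtained from the first by replacing each time $t\in[s,s+h)$ with $t+w$. These times have total weight $h/w$, and $\|T(t+w)x-T(t)x\|\le r_w(x)$.

For (c), take independent $u,u'$. Then $2V(0)=\mathbb E\|T(u)x-T(u')x\|^2\le r_w(x)^2$. □

The next lemma concerns a semigroup on $H$ that depends on parameters $e_1,\dots,e_K$. These are independent and uniformly distributed in a set of $n$ elements.

**Lemma 2.2.** *For $z\in H$ and $j\le K$, let $\Gamma_j(z)$ be a set of at most $B$ parameter values, depending in a Borel way on $z$. Let $\Delta:\mathbb T\to\mathbb N_0$ be nondecreasing, with $\sum_{i=1}^k\Delta(t_i)<K$ whenever $\sum_{i=1}^kt_i\le L$. Suppose that there is a Borel function of $(J,t,z,e_1,\dots,e_{J+\Delta(t)})$ which equals the orbit of $z$ on $[0,t]\cap\mathbb T$ whenever*

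$$t\le L,\qquad J+\Delta(t)<K,\qquad e_j\notin\Gamma_j(z)\ \text{ for all }j>J.$$

*If $n\ge2(kW+1)KB$, then the output of any $(k,L)$-method of width $W$ satisfies, with probability at least $\frac12$,*

$$e_j\notin\Gamma_j(\hat x)\quad\text{for all }j>\Delta(t_1)+\dots+\Delta(t_k).$$

*Proof.* Fix the random seed, and put $J_0=0$ and $J_i=J_{i-1}+\Delta(t_i)$. Consider a modified run in which round $i$ is always answered by the given Borel function, with $J=J_{i-1}$.

After $i$ rounds this run has inspected only $e_1,\dots,e_{J_i}$. Conditionally on its history, the other parameters are therefore still uniform. So for each point $z$ chosen next and each $j>J_i$, the event $e_j\in\Gamma_j(z)$ has conditional probability at most $B/n$.

There are at most $(kW+1)K$ such events, counting those for the output. With probability at least $\frac12$ none occurs. In that case the modified run and the true run coincide, by induction on the rounds. □

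**Lemma 2.3** ([18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3 Main results

**Theorem 3.1.** *Let $\Im$ be a nonexpansive semigroup on $C$ with $F(\Im)\neq\emptyset$, and let $x_1\in C$ satisfy $\operatorname{dist}(x_1,F(\Im))\le R$. For an integer $k\ge1$ and a real $N\ge1$, put*

$$w_j=\Big\lceil8^{-j}N^{1-2^{j-1-k}}\Big\rceil\quad(1\le j\le k+1),\qquad M_j=\big\lceil4^j(w_j/w_{j+1})^2\big\rceil\quad(1\le j\le k).$$

*For $j=1,\dots,k$, set $x_{j+1}=x_j$ if $w_j=1$. Otherwise define $m_j,V_j$ by (2.1) with $x=x_j$ and $w=w_j$, and set*

$$\begin{cases}s_j=\text{the least minimizer of }V_j(s)-V_j(s+w_{j+1})\text{ over }s\in\{0,w_{j+1},\dots,(M_j-1)w_{j+1}\},\\ x_{j+1}=m_j(s_j).\end{cases} \tag{3.1}$$

*This scheme uses at most $k$ orbit segments, of total length at most $42N$, and*

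$$r_1(x_{k+1})\le33\,R\,N^{-1+2^{-k}}. \tag{3.2}$$

*Moreover, $\|x_{j+1}-p\|\le\|x_j-p\|$ for every $p\in F(\Im)$. If the $s_j$ are instead drawn independently and uniformly from the same sets, then (3.2) holds in expectation.*

*Proof.* First, we bound the length. The integers $w_j$ are nonincreasing and $w_{k+1}=1$. Let $\tilde w_j$ be the value of $w_j$ before rounding, so that $\tilde w_j^2/\tilde w_{j+1}=8^{1-j}N$. If $w_j>1$, then $w_j\le2\tilde w_j$. Hence the $j$-th segment has length at most

$$M_jw_{j+1}+w_j\le(4^j+2)\frac{w_j^2}{w_{j+1}}\le32\,(2^{-j}+2\cdot8^{-j})N.$$

The sum over $j$ is less than $42N$.

Next, we estimate one restart. The $M_j$ nonnegative differences in (3.1) telescope, and their sum is at most $V_j(0)$. By Lemma 2.1(c),

$$V_j(s_j)-V_j(s_j+w_{j+1})\le\frac{r_{w_j}(x_j)^2}{2M_j}. \tag{3.3}$$

For $h\le w_{j+1}$, Lemma 2.1(a),(b) and the monotonicity of $V_j$ give

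$$\|T(h)x_{j+1}-x_{j+1}\|\le\big(V_j(s_j)-V_j(s_j+w_{j+1})\big)^{1/2}+\frac{w_{j+1}}{w_j}r_{w_j}(x_j).$$

By the choice of $M_j$, it follows that

$$\frac{r_{w_{j+1}}(x_{j+1})}{w_{j+1}}\le\big(1+2^{-j-1/2}\big)\frac{r_{w_j}(x_j)}{w_j}. \tag{3.4}$$

This also holds when $w_j=1$.

Finally, $r_{w_1}(x_1)\le2R$ and $w_1\ge\frac18N^{1-2^{-k}}$. Iterating (3.4) gives (3.2), because $16\exp(2^{-1/2})<33$. Each ball centred at a common fixed point is convex and its intersection with $C$ is invariant, which proves the distance inequality. For random $s_j$, (3.3) holds in conditional expectation, and so does (3.4) by Jensen's inequality. □

**Remark 3.1.** Theorem 3.1 holds with the same constants in every complete CAT(0) space, with barycentres in place of means. For a bounded random point $X$ with barycentre $b$, one has

$$\mathbb E\,d(X,y)^2\ge\mathbb E\,d(X,b)^2+d(b,y)^2.$$

Moreover, the barycentre is 1-Lipschitz for the $L^1$-Wasserstein distance [19, Proposition 4.4 and Theorem 6.3]. The first fact gives Lemma 2.1(a),(c). The second gives Lemma 2.1(b) and the distance inequality.

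**Theorem 3.2.** *Let $C=H$ be infinite-dimensional and separable, let $k\ge1$, $L\ge1$ and $R>0$, and take $0$ as the initial point. For every $(k,L)$-method there is a nonexpansive semigroup on $H$, with a common fixed point of norm at most $R$, such that*

$$\|T(1)\hat x-\hat x\|\ge10^{-6}R\,L^{-1+2^{-k}}$$

*with probability at least $\frac12$. If $\mathbb T=\mathbb N_0$, the mapping $T(1)$ can be taken firmly nonexpansive.*

*Proof.* Put $Q=L^{2^{-k}}$. We construct a random semigroup for which the conclusion holds with probability at least $\frac12$, jointly over the semigroup and the seed. One of its realizations then has the required property.

Let $E=\mathbb C^n$, regarded as a real Hilbert space, and let $U$ be multiplication by $\sqrt{-1}$. Thus $\|Uv\|=\|v\|$ and $\langle Uv,v\rangle=0$. Choose $e_1,\dots,e_K$ independently and uniformly among the $n$ standard basis vectors. The integer $K$ is specified below, and $n$ is then taken as in Lemma 2.2. We work on a fixed copy of $E^K$ in $H$, with points $z=(z_1,\dots,z_K)$, and extend all the mappings $T(t)$ by the identity on its orthogonal complement.

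**Case 1: $Q\ge4000$.** We use $K=k+1$ rotations. Their radii decrease rapidly, but their speeds are equal. The centre of each rotation affects the motion only when the state is close to the centres of all the preceding ones.

Let $\kappa=1/2000$ and define

$$\omega_\ell=\kappa2^{-\ell}Q^{2^{\ell-1}},\qquad a_\ell=\frac{R\omega_1}{16\omega_\ell},\qquad p_\ell=15a_\ell e_\ell\qquad(1\le\ell\le K).$$

Put $\epsilon_1=0$ and $\epsilon_\ell=a_\ell/a_{\ell-1}$ for $\ell\ge2$. Then $\omega_\ell\epsilon_\ell^2=\kappa2^{2-\ell}$ for $\ell\ge2$, and

$$\omega_\ell\ge1,\qquad\epsilon_\ell\le\kappa,\qquad\sum_\ell\omega_\ell\epsilon_\ell^2\le10^{-3},\qquad\omega_k^2\le\kappa^2L,\qquad\omega_K\le\kappa L. \tag{3.5}$$

Starting with $\chi_1=0$ and $\psi_1=1$, define the following functions of $z$ recursively:

$$v_\ell=z_\ell-\psi_\ell p_\ell,\qquad g_\ell=v_\ell-\pi_{a_\ell}v_\ell,\qquad q_\ell=\pi_{10a_\ell}v_\ell,\qquad\rho_\ell=\Big(\sum_{i\le\ell}\|g_i\|^2\Big)^{1/2},$$

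$$\chi_{\ell+1}=\min\{1,(\rho_\ell/a_\ell-1)_+\},\qquad\psi_{\ell+1}=\min\{1,(3-\rho_\ell/a_\ell)_+\}.$$

Let $A:E^K\to E^K$ have components

$$A_\ell(z)=g_\ell+\omega_\ell\big(Uv_\ell+v_\ell-(1-\chi_\ell^2)q_\ell\big). \tag{3.6}$$

The point $p=(p_1,\dots,p_K)$ satisfies $A(p)=0$ and $\|p\|\le16a_1=R$.

**(a) First, we show that $A$ is monotone and $L$-Lipschitz.** Restrict the functions above to a line in $E^K$. They are Lipschitz, so they are simultaneously differentiable at almost every point of the line. Denote derivatives by a dot, and put $G^2=\sum_\ell\|\dot g_\ell\|^2$. Firm nonexpansiveness gives

$$\langle\dot g_\ell,\dot v_\ell\rangle\ge\|\dot g_\ell\|^2,\qquad\langle\dot v_\ell-\dot q_\ell,\dot v_\ell\rangle\ge\|\dot v_\ell-\dot q_\ell\|^2.$$

Since $|\dot\rho_\ell|\le G$, we also have

$$|\dot\chi_\ell|\,\|q_\ell\|\le10\epsilon_\ell G,\qquad|\dot\psi_\ell|\,\|p_\ell\|\le15\epsilon_\ell G.$$

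Differentiation of (3.6) yields

$$\dot A_\ell=\dot g_\ell+\omega_\ell\big(U\dot v_\ell+\chi_\ell^2\dot v_\ell+(1-\chi_\ell^2)(\dot v_\ell-\dot q_\ell)+2\chi_\ell\dot\chi_\ell q_\ell\big). \tag{3.7}$$

If $\dot\psi_\ell=0$, then $\dot z_\ell=\dot v_\ell$, and

$$\langle\dot A_\ell,\dot z_\ell\rangle\ge\|\dot g_\ell\|^2+\omega_\ell\big(\chi_\ell^2\|\dot v_\ell\|^2-20\epsilon_\ell G\chi_\ell\|\dot v_\ell\|\big)\ge\|\dot g_\ell\|^2-100\,\omega_\ell\epsilon_\ell^2G^2.$$

If $\dot\psi_\ell\ne0$, then $0<\psi_\ell<1$. Hence $2<\rho_{\ell-1}/a_{\ell-1}<3$, and $\chi_\ell=1$ nearby. Thus $\dot A_\ell=\dot g_\ell+\omega_\ell(I+U)\dot v_\ell$ and $\dot z_\ell=\dot v_\ell+y$, where $\|y\|\le15\epsilon_\ell G$. In this case

$$\begin{aligned}\langle\dot A_\ell,\dot z_\ell\rangle&\ge\|\dot g_\ell\|^2+\omega_\ell\|\dot v_\ell\|^2-\big(\|\dot g_\ell\|+\sqrt2\,\omega_\ell\|\dot v_\ell\|\big)\|y\|\\&\ge\tfrac12\|\dot g_\ell\|^2-\tfrac12(1+\omega_\ell)\|y\|^2\ge\tfrac12\|\dot g_\ell\|^2-225\,\omega_\ell\epsilon_\ell^2G^2.\end{aligned}$$

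Summing and using (3.5), we obtain $\langle\dot A,\dot z\rangle\ge(0.5-0.225)G^2\ge0$. Integration along the line proves monotonicity.

Furthermore, $G\le\|\dot v\|\le\|\dot z\|+15\cdot10^{-3/2}G$, so that $\|\dot v\|\le2\|\dot z\|$. By (3.7),

$$\|\dot A\|\le3\omega_K\|\dot v\|+20\cdot10^{-3/2}\omega_KG\le8\omega_K\|\dot z\|\le L\|\dot z\|.$$

This proves (a). In continuous time, let $T(t)$ be the flow of $z'=-A(z)/L$. In discrete time, let $T(1)=(I+A/L)^{-1}$. In both cases we obtain a nonexpansive semigroup that fixes $p$.

**(b) Next, we show that one round reveals at most one new centre.** Put

$$D_\ell(z)=\Big(\sum_{i\le\ell}(\|z_i-p_i\|-a_i)_+^2\Big)^{1/2}.$$

Suppose that $\rho_\ell(z)<9a_\ell$ or $D_\ell(z)<9a_\ell$. Since $9a_\ell\le a_{i-1}$ for $2\le i\le\ell$, induction on $i$ gives $\chi_i=0$ and $\psi_i=1$ for all $i\le\ell$. Consequently,

$$\rho_\ell=D_\ell,\qquad v_i=z_i-p_i,\qquad\|v_i\|<10a_i,\qquad A_i=g_i+\omega_iUv_i\qquad(i\le\ell). \tag{3.8}$$

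We claim that, for $\ell\le k$,

$$\|z_\ell-p_\ell\|\ge10a_\ell\quad\Longrightarrow\quad\rho_\ell(T(t)z)>3a_\ell\ \text{ for all }t\in[0,L]\cap\mathbb T. \tag{3.9}$$

The hypothesis gives $D_\ell(z)\ge9a_\ell$, and hence $\rho_\ell(z)\ge9a_\ell$.

Consider continuous time. The vector $g_i$ is a real multiple of $v_i$, so it is orthogonal to $Uv_i$. While $\rho_\ell<9a_\ell$, (3.8) therefore gives

$$\frac d{dt}\rho_\ell^2=-\frac2L\sum_{i\le\ell}\langle g_i,A_i\rangle=-\frac2L\rho_\ell^2.$$

Thus $\rho_\ell(T(t)z)\ge9a_\ell\exp(-t/L)>3a_\ell$ for $t\le L$.

In discrete time, the predecessor of a point $y$ on an orbit is $y^-=y+A(y)/L$. If $D_\ell(y)<9a_\ell$, then (3.8) at $y$ and the same orthogonality give

$$\|y_i^--p_i\|\le\|v_i\|+\frac{\|g_i\|}L+\frac{5a_i\omega_i^2}{L^2}\qquad(i\le\ell).$$

The product $a_i\omega_i$ is constant, so (3.5) gives $\sum_{i\le\ell}a_i\omega_i^2\le2a_\ell\omega_\ell^2\le2\kappa^2La_\ell$. It follows that

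$$D_\ell(y^-)+\frac{a_\ell}{10}\le\Big(1+\frac1L\Big)\Big(D_\ell(y)+\frac{a_\ell}{10}\Big).$$

Suppose that $\rho_\ell(T(t)z)\le3a_\ell$ for some $t\le L$. Since $3.1\exp(1)<9$, we may apply the last inequality backwards $t$ times. We obtain $D_\ell(z)<9a_\ell$, a contradiction. This proves (3.9).

Where $\rho_\ell>3a_\ell$, we have $\chi_j=1$ and $\psi_j=0$ for every $j>\ell$. Hence

$$A_j(z)=z_j-\pi_{a_j}z_j+\omega_j(I+U)z_j\qquad(j>\ell). \tag{3.10}$$

Let $A^{[\ell]}$ have the components $A_1,\dots,A_\ell$, followed by the components (3.10). It depends only on $e_1,\dots,e_\ell$. It is monotone and Lipschitz, because (a) applies to its first $\ell$ components and the others are uncoupled monotone Lipschitz mappings. Under the hypothesis of (3.9), the orbit of $z$ up to time $L$ is therefore the orbit generated by $A^{[\ell]}$.

Let $\Gamma_j(z)$ consist of the basis vectors $e$ with $\|z_j-15a_je\|<10a_j$. There is at most one, since $15\sqrt2>20$. Lemma 2.2 now applies with $B=1$ and $\Delta\equiv1$. With probability at least $\frac12$,

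$$\|\hat x_K-p_K\|\ge10a_K. \tag{3.11}$$

**(c) Finally, we bound the residual.** Assume (3.11), and let $\ell$ be the first index with $\|\hat x_\ell-p_\ell\|>a_\ell$. All earlier $g_i$ vanish, so $v_\ell=\hat x_\ell-p_\ell$. By (3.6), $A_\ell(\hat x)$ is the sum of $\omega_\ell Uv_\ell$ and a real multiple of $v_\ell$. Hence

$$\|A(\hat x)\|\ge\omega_\ell a_\ell=\frac{QR}{64000}.$$

The mapping $\Phi=A/L$ is 1-Lipschitz. In continuous time, the speed of an orbit is nonincreasing by nonexpansiveness. Thus $\|T(t)z-z\|\le t\|\Phi(z)\|$, and

$$\|T(1)z-z+\Phi(z)\|\le\int_0^1\|T(t)z-z\|\,dt\le\tfrac12\|\Phi(z)\|.$$

In discrete time,

$$\|\Phi(z)\|\le\|\Phi(T(1)z)\|+\|T(1)z-z\|=2\|T(1)z-z\|.$$

In either case $\|T(1)\hat x-\hat x\|\ge QR/(128000L)$. This completes Case 1.

**Case 2: $Q<4000$.** It suffices to prove the lower bound $R/(24L)$. For an integer $K$ chosen below, put $a=R/\sqrt K$ and $\eta=a/(2K)$. Define

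$$f_0=a,\qquad f_j(z)=(a-\eta-\|z_j-ae_j\|)_+,\qquad(Sz)_j=f_{j-1}(z)e_j\qquad(1\le j\le K).$$

The mapping $S$ is nonexpansive. It fixes the point with components $(a-(j-1)\eta)e_j$, whose norm is at most $R$. Writing $d_j=\|z_j-ae_j\|$, we have $d_j\ge a-\eta-f_j$. Therefore

$$f_K(z)=0\quad\Longrightarrow\quad\sum_{j=1}^K\big(d_j-(a-f_{j-1})\big)\ge a-K\eta=\frac a2. \tag{3.12}$$

Let $\Gamma_j(z)$ consist of the basis vectors $e$ with $\langle z_j,e\rangle>\|z_j\|/(2\sqrt K)$. There are at most $B=4K$ of them. If $e_j\notin\Gamma_j(z)$, then

$$\|cz_j-ae_j\|\ge a\Big(1-\frac1{4K}\Big)^{1/2}\ge a-\frac\eta2\qquad\text{for all }c\ge0. \tag{3.13}$$

*Discrete time.* Take $K=\lfloor L\rfloor+1$ and $T(1)=\frac12(I+S)$, which is firmly nonexpansive. Suppose that $e_j\notin\Gamma_j(z)$ for all $j>J$. By (3.13) and induction on $t$,

$$(T(t)z)_j=2^{-t}z_j\quad\text{and}\quad f_j(T(t)z)=0\qquad\text{for }j>J+t.$$

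The first $J+t$ components of the orbit depend only on $z$ and $e_1,\dots,e_{J+t}$. So Lemma 2.2 applies with $\Delta(t)=t$, and $f_K(\hat x)=0$ with probability at least $\frac12$. Since $\|(Sz-z)_j\|\ge d_j-(a-f_{j-1})$, (3.12) and the Cauchy–Schwarz inequality then give

$$\|T(1)\hat x-\hat x\|\ge\frac a{4\sqrt K}\ge\frac R{8L}.$$

*Continuous time.* Choose $K$ with $(k+1)\log_2(8K)\le K/2$, and put $\lambda=K/(12L)$. Let $T(t)$ be the flow of $z'=\lambda(Sz-z)$. It is nonexpansive because $I-S$ is monotone. Along an orbit,

$$z_j(t)=\exp(-\lambda t)z_j(0)+\xi_j(t)e_j,\qquad0\le\xi_j(t)\le\lambda\int_0^tf_{j-1}(z(u))\,du.$$

Suppose that $e_j\notin\Gamma_j(z(0))$ for all $j>J$. By (3.13), $f_j(z(t))\le(\xi_j(t)-\eta/2)_+$ for these $j$. Since $f_J\le a$, induction gives

$$\xi_{J+i}(t)\le a\frac{(\lambda t)^i}{i!}\le a2^{-i}\exp(2\lambda t)\le a2^{3\lambda t-i}.$$

Put $\Delta(t)=\lceil3\lambda t+\log_2(4K)\rceil$. Then $f_j$ vanishes along the orbit on $[0,t]$ for every $j\ge J+\Delta(t)$. This orbit therefore solves the system in which these $f_j$ are replaced by zero, and that system involves only $e_1,\dots,e_{J+\Delta(t)}$. Moreover,

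$$\Delta(t_1)+\dots+\Delta(t_k)+\Delta(1)\le3\lambda(L+1)+(k+1)\log_2(8K)\le K.$$

Apply Lemma 2.2, and then apply the preceding estimate to the orbit of $\hat x$. With probability at least $\frac12$, we have $f_K(T(t)\hat x)=0$ for all $t\in[0,1]$.

The differential equation can be written as

$$(z_j-ae_j)'=-\lambda(z_j-ae_j)-\lambda(a-f_{j-1})e_j.$$

It gives $d_j'\le-\lambda\big(d_j-(a-f_{j-1})\big)$ almost everywhere. By (3.12), $\sum_jd_j$ decreases by at least $\lambda a/2$ during $[0,1]$. Hence

$$\|T(1)\hat x-\hat x\|\ge\frac{\lambda a}{2\sqrt K}=\frac R{24L}.\qquad\square$$

The windows in Theorem 3.1 are placed adaptively or at random. We next show that no deterministic choice of convex weights made in advance can replace this.

**Theorem 3.3.** *Let $H$ be infinite-dimensional and separable, let $R>0$, and let $t_1,\dots,t_k\in\mathbb T$ have sum at most $L$. For $1\le i\le j\le k$, fix probability measures $\nu_{ji}$ on $[0,t_i]\cap\mathbb T$ and weights $\lambda_{ji}\ge0$ with $\sum_{i\le j}\lambda_{ji}=1$. Consider*

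$$x_1=0,\qquad x_{j+1}=\sum_{i=1}^j\lambda_{ji}\int T(u)x_i\,d\nu_{ji}(u)\qquad(1\le j\le k). \tag{3.14}$$

*There is a nonexpansive semigroup on $H$, with a common fixed point of norm at most $R$, such that*

$$\|T(1)x_{k+1}-x_{k+1}\|\ge\frac{8^{-k}R}{\sqrt{L+1}}.$$

*Proof.* It suffices to treat continuous time, since the semigroup can then be restricted to integer times. Identify $H$ with $L^2(0,L+1)$ and put $\sigma=R/\sqrt{L+1}$. Extend every function by the value $\sigma$ on $(-\infty,0)$.

First, we describe the semigroups. Let $c:\mathbb R\to[0,\sigma]$ be a nonincreasing, right-continuous step function with finitely many jumps, equal to $\sigma$ on $(-\infty,0]$. Define

$$(T(t)z)(\xi)=\min\Big(\{z(\xi-t)\}\cup\{c(\tau):\tau\in(\xi-t,\xi]\text{ is a jump point of }c\}\Big).$$

The semigroup law is immediate, and $|T(t)z-T(t)y|(\xi)\le|z-y|(\xi-t)$. The function $T(t)z$ differs from the translate of $z$ only on a set of measure $O(t)$, on which its values lie in $[0,\sigma]$. This gives continuity at $t=0$, and hence at all times. The function $c$ is a common fixed point of norm at most $R$.

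Let $\mathcal K$ be the set of nonincreasing, right-continuous functions $z$, extended as above, with $0\le z\le c$. On $\mathcal K$ we have

$$T(t)z=\min\{z(\cdot-t),c\}.$$

The set $\mathcal K$ contains $x_1$ and is preserved by the semigroup and by averaging. Thus all the points in (3.14) lie in $\mathcal K$. Their values on an interval $(-\infty,\tau)$ or $(-\infty,\tau]$ depend only on the values of $c$ on that interval. We may therefore construct $c$ from left to right.

For $z\in\mathcal K$, put

$$\delta_\tau(z)=\min\{z(\tau-),c(\tau)\}-z(\tau).$$

This is a nonnegative concave function of $z$, and $\delta_0(x_1)=\sigma$.

Next, we show how to preserve a jump through one averaging step. Suppose that $c$ has been fixed on $(-\infty,\tau]$. Let $i\le j$, and write $x=x_i$, $y=x_{j+1}$ and $\lambda=\lambda_{ji}$. Let $\mu$ be a median of $\nu_{ji}$, and assume that $\tau'=\tau+\mu\le L$. We claim that $c$ can be extended to $(-\infty,\tau']$ so that

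$$\delta_{\tau'}(y)\ge\frac\lambda4\,\delta_\tau(x). \tag{3.15}$$

Write $y=\mathbb EZ$, where $Z$ is the random orbit point described by the weights in (3.14). Left limits commute with this expectation by dominated convergence.

If $\mu=0$, then $Z=x$ with probability at least $\lambda/2$. In this case (3.15) follows from concavity and nonnegativity.

Let $\mu>0$, and put $a=x(\tau)$ and $b=\min\{x(\tau-),c(\tau)\}$. Keep $c$ constant on $[\tau,\tau')$. This determines $\theta=y(\tau'-)\in[0,c(\tau)]$, and we set $c(\tau')=\theta$. Then

$$(T(u)x)(\tau')\le a\quad(u\le\mu),\qquad(T(u)x)(\tau'-)\ge b\quad(u\ge\mu). \tag{3.16}$$

We also have $Z(\tau')\le\min\{\theta,Z(\tau'-)\}$. The first inequality in (3.16) gives

$$\delta_{\tau'}(y)=\mathbb E\big(\theta-Z(\tau')\big)\ge\frac\lambda2(\theta-a).$$

Since $\mathbb EZ(\tau'-)=\theta$, the second gives

$$\delta_{\tau'}(y)\ge\mathbb E\big(\theta-Z(\tau'-)\big)_+=\mathbb E\big(Z(\tau'-)-\theta\big)_+\ge\frac\lambda2(b-\theta).$$

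Adding the two estimates proves (3.15).

Finally, we follow a chain of large weights. For each $j$ there is an $i\le j$ with $\lambda_{ji}\ge2^{i-j-1}$, because $\sum_{i\le j}2^{i-j-1}<1$. Working backwards from $k+1$, we find indices

$$1=j_0<j_1<\dots<j_n=k+1$$

such that the orbit of $x_{j_l}$ has weight at least $2^{j_l-j_{l+1}}$ in $x_{j_{l+1}}$. The product of these weights is at least $2^{-k}$, and $n\le k$. The corresponding medians belong to different orbits, so their sum $\tau$ is at most $L$. Repeated use of (3.15) gives

$$\delta_\tau(x_{k+1})\ge8^{-k}\sigma.$$

Keep $c$ constant on $[\tau,\infty)$. Then $T(1)x_{k+1}-x_{k+1}\ge\delta_\tau(x_{k+1})$ on the unit interval $(\tau,\tau+1)$, and the theorem follows. □

**Remark 3.2.** The schemes (3.14) include Mann and Halpern steps combined with any prescribed ergodic means. In particular, they describe the successive starting points and the output of

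$$y_{n+1}=\beta_ny_n+(1-\beta_n)\frac1{t_n}\int_0^{t_n}T(u)\big[\alpha_ny_1+(1-\alpha_n)y_n\big]\,du,\qquad\alpha_n,\beta_n\in[0,1].$$

This is the method of [1] for a semigroup alone, with the initial point as anchor.

**Corollary 3.4.** *Let $C=H$ be infinite-dimensional and separable. Let $\mathcal E_k(L)$ be the infimum, over $(k,L)$-methods, of the supremum of $\mathbb E\,r_1(\hat x)$ over semigroups with a common fixed point within distance $R$ of the initial point. For both time sets, and all $k\ge1$ and $L\ge1$,*

$$5\cdot10^{-7}R\,L^{-1+2^{-k}}\le\mathcal E_k(L)\le1386\,R\,L^{-1+2^{-k}}.$$

*Consequently, for fixed $M\ge2772$ and $L\to\infty$, the least $k$ for which a $(k,L)$-method guarantees $\mathbb E\,r_1(\hat x)\le MR/L$ is*

$$\log_2\log_2L+O_M(1).$$

*For schemes of the form (3.14), the same guarantee requires $k\ge\frac16\log_2L-O_M(1)$.*

*Proof.* The lower bound follows from Theorem 3.2. For the upper bound, use Theorem 3.1 with $N=L/42$ if $L\ge42$. Otherwise return the initial point, whose residual is at most $2R$.

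The choice $k=\lceil\log_2\log_2L\rceil$ makes $L^{2^{-k}}\le2$. Conversely, the stated guarantee forces $L^{2^{-k}}\le2\cdot10^6M$. For (3.14), Theorem 3.3 forces $8^k\ge L/(M\sqrt{L+1})$. □

We close with common solution problems. Fix $k$, and let $\mathcal R_Nx$ denote the output of the deterministic scheme of Theorem 3.1 started at $x$. A mapping is *averaged* if it equals $(1-\theta)I+\theta S'$, where $0<\theta<1$ and $S'$ is nonexpansive.

**Corollary 3.5.** *Let $\Im$ be a nonexpansive semigroup on $H$, and let $S:H\to H$ be averaged, with $\Omega=F(\Im)\cap\operatorname{Fix}S\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\beta<1$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $1\le N_n\to\infty$. Given $x_1\in H$, define*

$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)Sx_n,\\x_{n+1}=\mathcal R_{N_n}y_n.\end{cases}$$

*Then $x_n$ converges strongly to the unique point $x^*=P_\Omega f(x^*)$, and $r_1(x_{n+1})=O(N_n^{-1+2^{-k}})$.*

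*Proof.* The point $x^*$ exists because $P_\Omega f$ is a contraction. By Theorem 3.1,

$$\|x_{n+1}-x^*\|\le\|y_n-x^*\|\le\max\Big\{\|x_n-x^*\|,\frac{\|f(x^*)-x^*\|}{1-\beta}\Big\}.$$

So both sequences are bounded, and (3.2) gives the residual estimate.

Since $S$ is averaged, there is a $\gamma>0$ with $\|Sx-x^*\|^2\le\|x-x^*\|^2-\gamma\|x-Sx\|^2$ for all $x$. Convexity of $\|\cdot\|^2$ and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ then give

$$\|x_{n+1}-x^*\|^2\le\big(1-(1-\beta^2)\alpha_n\big)\|x_n-x^*\|^2+\alpha_nb_n,$$

where

$$b_n=2\langle f(x^*)-x^*,y_n-x^*\rangle-\gamma\frac{1-\alpha_n}{\alpha_n}\|x_n-Sx_n\|^2.$$

Suppose that $b_n\ge\delta>0$ along a subsequence. Along it, $x_n-Sx_n\to0$, and hence $y_n-x_n\to0$. Pass to a further subsequence with $x_n\rightharpoonup q$. By demiclosedness, $q$ is fixed by $S$ and by every $T(h)$ with $h\le1$, so $q\in\Omega$. Therefore

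$$\delta\le2\langle f(x^*)-x^*,q-x^*\rangle\le0,$$

a contradiction. Thus $\limsup b_n\le0$, and Lemma 2.3 completes the proof. □

**Remark 3.3.** With the notation and hypotheses of [1], and with constant parameters, one may take

$$S=P_C(I-\mu_1B_1)\,P_C(I-\mu_2B_2)\,P_C(I-\lambda A)\,T_r.$$

A composition of averaged mappings is averaged, and its fixed points are their common fixed points whenever one exists [17]. Treating the first two projected steps as one mapping, we see that $\Omega$ is then the common solution set of the four problems studied in [1]. The rate in Corollary 3.5 concerns the semigroup residual only.
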